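# Minimax Rates for the M-Regression under a Hölder Condition on the Conditional Risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bachir, Almanjahie and Attouch (2020) study the $k$ nearest neighbors (kNN) estimator of an M-regression when the conditional risk, rather than its derivative or its minimizer, is Hölder of order $b$ in the covariate. We determine what this assumption allows. We work at a fixed point, with i.i.d. data, $b\le1$, a convex location loss of polynomial growth, and uniform curvature and second moment bounds. The worst-case bias at radius $h$ has the usual order $h^b$ if and only if the loss is an exponential polynomial, which excludes every loss with a bounded score. Its order is $h^{b/2}$ for the Huber, quantile, expectile and $L^p$ ($1<p<2$) losses, and $h^b\log(1/h)$ for the log-cosh and pseudo-Huber losses. When small ball probabilities decay fast enough, as for Brownian curves, no estimator avoids this deterioration, and the kNN estimator is rate optimal. When they are of order $h^D$, we find the minimax rate for these six losses, up to a logarithm in one critical dimension. It is attained by combining several numbers of neighbors, and the kNN estimator misses it for every deterministic $k$.

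**Keywords:** Functional data analysis, robust regression, kNN method, minimax lower bound, small ball probability, multilevel estimation.

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ in $\mathcal F\times\mathbb R$, where $\mathcal F$ carries a semi-metric $d$ satisfying the triangle inequality. For a convex loss $\rho$, the conditional risk and the M-regression at $x$ are

$$\Gamma_x(t)=\mathbb E[\rho(Y-t)\mid X=x],\qquad \theta_x=\operatorname{argmin}_t\Gamma_x(t).$$

Order the pairs $(X_{(i)},Y_{(i)})$ by increasing distance $h_i=d(x,X_{(i)})$. The kNN estimator $\hat\theta_k$ is the smallest minimizer of

$$\hat\Gamma_k(t)=\sum_{i\le k}W_{ik}\,\rho(Y_{(i)}-t),\qquad W_{ik}=\frac{K(h_i/h_k)}{\sum_{l\le k}K(h_l/h_k)}.\tag{1}$$

Put $\phi(h)=\mathbb P(d(x,X)\le h)$. Building on Azzedine et al. [Azzedine, Laksaci and Ould Saïd (2008)] and Kara-Zaïtri et al. [Kara-Zaïtri, Laksaci, Rachdi et al. (2017)], Bachir et al. [Bachir, Almanjahie and Attouch (2020)] state an almost complete bound of the form

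$$\sup_{k_1\le k\le k_2}|\hat\theta_k-\theta_x|=O\big(\phi^{-1}(k_2/n)^{\beta}\big)+O_{a.co.}\big(\sqrt{\log n/k_1}\big).\tag{2}$$

Their condition (A2) asks that $\Gamma_x$ be of class $\mathcal C^2$ and that $|\Gamma_u(t)-\Gamma_v(t)|\le Cd(u,v)^b$ near $(x,\theta_x)$. The exponent $\beta$ is printed as $\min(k_1,k_2)$. The only smoothness index in their conditions is $b$, so the natural reading is $\beta=b$.

That is the exponent obtained when the Hölder condition is placed on the regression function. In dimension $D$ it leads to the minimax rate $n^{-b/(2b+D)}$ of Stone [Stone (1980)], which local quantile and M-estimators attain [Chaudhuri (1991); Chichignoud and Lederer (2014)]. Lower bounds for functional mean regression are due to Mas [Mas (2012)] and Meister [Meister (2016)]. Closer to our setting, the classical rate persists under Wasserstein continuity of the conditional law, both for that law [Dombry, Modeste and Pic (2023)] and for a robust local Fréchet regression [Im and Kurisu (2026)]. However, Wasserstein continuity controls $\Gamma_u'$ directly when the score is Lipschitz, and (A2) does not. We know of no minimax theory under (A2).

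Our aim is to provide one. A uniform perturbation of size $\varepsilon$ can move the minimizer of a strongly convex function by $\sqrt\varepsilon$ [Bonnans and Shapiro (2000)]. We identify the losses for which this deterioration occurs, and we find how much of it a better estimator can remove. For example, take the Huber loss, $b=1$ and $D>2$. The best kNN rate is then $n^{-1/(2D+2)}$ and the minimax rate is $n^{-1/(2D)}$. Both are slower than the classical $n^{-1/(D+2)}$. We also give fixed distributions showing that no exponent $\beta>b/2$ is valid in Eq. (2).

Several tools are borrowed. Moduli of continuity come from Donoho et al. [Donoho and Liu (1991)], and convolution equations of the kind used in Theorem 1 from Schwartz [Schwartz (1947)]. Our estimator uses the telescoping sum of multilevel Monte Carlo [Giles (2008)] and inverts a non-monotone function as in Dette et al. [Dette and Volgushev (2008)]. Tang et al. [Tang and Yang (2025)] also separate the scales of the response, in order to estimate a whole conditional distribution.

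Section 2 contains the conditions, the theorems and their proofs, followed by an explicit example and the rates for the usual losses. Section 3 concludes.

## 2 Main results

The point $x$ and the law of $X$ are fixed, and $\phi^{-1}(v)=\inf\{h:\phi(h)\ge v\}$. Let $\psi$ be the right derivative of $\rho$, let $I=[-2,2]$, and let $\|\cdot\|$ be the supremum norm on $I$. For a measure or density $Q$, write $\Gamma_Q(t)=\int\rho(y-t)\,Q(dy)$, with minimizer $\theta(Q)$ when $Q$ is a law. The following conditions hold throughout.

**(B1)** $\phi$ is continuous, $\phi(0)=0$, and $\phi(h)>0$ for $h>0$.

**(B2)** $\rho$ is convex, tends to $+\infty$ at $\pm\infty$, and grows at most polynomially.

**(B3)** $K$ has bounded variation and $c\mathbb 1_{[0,1]}\le K\le C\mathbb 1_{[0,1]}$.

**(B4)** Each conditional law $Q_u$ of $Y$ given $X=u$ belongs to the class $\mathcal Q$ below. For a fixed $b\in(0,1]$,
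$$\|\Gamma_u-\Gamma_v\|\le d(u,v)^b\quad\text{for all }u,v.$$

A law $Q$ belongs to $\mathcal Q$ if $\Gamma_Q$ is finite and $\mathcal C^2$ on a neighborhood of $I$, $\theta(Q)\in[-1,1]$, and

$$a\le\Gamma_Q''(t)\le A,\qquad\int\psi(y-t)^2\,Q(dy)\le A\qquad(t\in I).\tag{3}$$

This class is convex. Let $\mathcal N_z$ be the normal law of variance one with $\theta(\mathcal N_z)=z$. We fix $a>0$ small enough and $A$ large enough for $\mathcal N_0$ to satisfy Eq. (3) strictly.

Condition (B4) is a uniform version of the smoothness and second moment conditions of Bachir et al. The kernel in (B3) has the support used in their numerical work. Constants $c,C>0$ depend only on $\rho,K,\phi,a,A,b$.

Let $\mathcal P$ be the set of models $(Q_u)$ satisfying (B4), and define

$$R_n=\inf_T\sup_{\mathcal P}\mathbb E|T-\theta_x|,\qquad\omega(\varepsilon)=\sup\{|\theta(P)-\theta(Q)|:P,Q\in\mathcal Q,\ \|\Gamma_P-\Gamma_Q\|\le\varepsilon\},$$

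where $T$ ranges over all estimators.

An *exponential polynomial* is a finite sum $\sum_jp_j(y)e^{i\xi_jy}$, with polynomials $p_j$ and real $\xi_j$. We say that $\rho$ has *order* $s\in[1,2]$ if, for all small $\lambda>0$,

$$\sup_y\{\psi(y+\lambda)-\psi(y)\}\le C\lambda^{s-1},\qquad\sup_{|y|\le C}|\Delta^3_\lambda\rho(y)|\ge c\lambda^s,\tag{4}$$

where $\Delta^3_\lambda\rho(y)=\rho(y+2\lambda)-3\rho(y+\lambda)+3\rho(y)-\rho(y-\lambda)$. Evaluating this difference at a singular point gives:

- $s=1$ for the quantile loss $|y|+(2\alpha-1)y$;
- $s=p$ for $|y|^p$, $1<p<2$;
- $s=2$ for the Huber loss and for the expectile losses of level other than $1/2$.

**Theorem 1:** As $\varepsilon\to0$, the following hold.

(i) $c\varepsilon\le\omega(\varepsilon)\le C\sqrt\varepsilon$. If $\rho$ is an exponential polynomial, then $\omega(\varepsilon)\asymp\varepsilon$. Otherwise $\omega(\varepsilon)/\varepsilon\to\infty$. The second case occurs whenever $\psi(y)=o(|y|)$ at infinity.

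(ii) If $\rho$ has order $s\in[1,2]$, then $\omega(\varepsilon)\asymp\sqrt\varepsilon$.

(iii) If $\rho(y)=\log\cosh y$ or $\rho(y)=\sqrt{1+y^2}$, then $\omega(\varepsilon)\asymp\varepsilon\log(1/\varepsilon)$.

**Theorem 2:** For $1\le k_1\le k_2\le n$, let $E_n=\sup_{\mathcal P}\mathbb E\big[1\wedge\max_{k_1\le k\le k_2}|\hat\theta_k-\theta_x|\big]$. Then

$$E_n\ge c\big\{\omega\big(\phi^{-1}(k_2/(4n))^b\big)+k_1^{-1/2}\big\}.$$

If $k_2\le n/4$, then also

$$E_n\le C\big\{\omega\big(\phi^{-1}(2k_2/n)^b\big)+k_1^{-1/2}\big\}.$$

**Theorem 3:** Suppose that $\phi(C_0h)\ge h^{-2b}\phi(h)$ for some $C_0$ and all small $h$. With $\delta_n=\phi^{-1}(1/n)$,

$$R_n\asymp\omega(\delta_n^b).$$

This rate is attained by $\hat\theta_k$ truncated to $[-1,1]$, with $k=\lfloor\delta_n^{-2b}/2\rfloor$. In particular, $R_n=O(\delta_n^b)$ if and only if $\rho$ is an exponential polynomial.

**Theorem 4:** Suppose that $\phi(h)\asymp h^D$ as $h\to0$, for some $D>0$.

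(i) If $\rho$ has order $s\in[1,2]$, then

$$R_n\asymp\begin{cases}n^{-b/(2b+D)},&D<sb,\\ n^{-b/(2D+(2-s)b)},&D>sb.\end{cases}$$

For $D=sb$, we have $cn^{-1/(2+s)}\le R_n\le C\{(\log n)^{1+s}/n\}^{1/(2+s)}$. This upper bound is sharp for the quantile loss.

(ii) If $\psi$ is smooth and its derivatives of every positive order are bounded, then $R_n\asymp n^{-b/(2b+D)}$.

(iii) The quantity $\min_k\sup_{\mathcal P}\mathbb E[1\wedge|\hat\theta_k-\theta_x|]$ is of order $n^{-b/(2b+2D)}$ for every loss in (i). It is of order $n^{-b/(2b+D)}(\log n)^{D/(2b+D)}$ for the two losses of Theorem 1(iii). In both cases its ratio to $R_n$ tends to infinity.

**Proof of Theorem 1**

For $P,Q\in\mathcal Q$ we have $\Gamma_Q'(t)=-\int\psi(y-t)\,Q(dy)$ on $I$, and

$$a|\theta(P)-\theta(Q)|\le|\Gamma_Q'(\theta(P))|\le A|\theta(P)-\theta(Q)|.\tag{5}$$

For $0<\eta\le1$, the mixture $Q^\eta=(1-\eta)P+\eta Q$ satisfies $\Gamma'_{Q^\eta}(\theta(P))=\eta\Gamma_Q'(\theta(P))$. Therefore

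$$|\theta(Q^\eta)-\theta(P)|\ge\frac{a\eta}A|\theta(Q)-\theta(P)|,\qquad\omega(\eta\varepsilon)\ge\frac{a\eta}A\,\omega(\varepsilon).\tag{6}$$

We also note that a law satisfying Eq. (3) and $|\Gamma_Q'(0)|\le a$ has its minimizer in $[-1,1]$.

Comparing $\mathcal N_0$ with $\mathcal N_{c\varepsilon}$ gives $\omega(\varepsilon)\ge c\varepsilon$. If $\|\Gamma_P-\Gamma_Q\|\le\varepsilon$, then
$$\tfrac a2|\theta(P)-\theta(Q)|^2\le\Gamma_Q(\theta(P))-\Gamma_Q(\theta(Q))\le2\varepsilon.$$
Hence $\omega(\varepsilon)\le C\sqrt\varepsilon$.

If $\rho$ is an exponential polynomial, all the functions $\Gamma_Q$ lie in one finite-dimensional space of smooth functions on $I$. Differentiation is bounded on that space, and Eq. (5) gives $\omega(\varepsilon)\le C\varepsilon$.

Conversely, suppose that $\omega(\varepsilon)/\varepsilon$ does not tend to infinity. By Eq. (6), $\omega(\varepsilon)\le C\varepsilon$ for all $\varepsilon>0$. Let $g$ be smooth and compactly supported, with $\int g=0$. For small $\eta$, the measure $\mathcal N_0+\eta g(y)dy$ belongs to $\mathcal Q$. Eq. (5) then yields

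$$\Big|\int\psi g\Big|\le C\|\Gamma_g\|,$$

with $C$ independent of $g$. By the Hahn–Banach and Riesz theorems, there is a finite signed measure $\sigma$ on $I$ such that $\int\psi g=\int\Gamma_g\,d\sigma$ for all such $g$. Thus $\rho'-\rho*\sigma$ is constant.

Since $\rho$ is a tempered distribution, we may take Fourier transforms. It follows that $(i\xi-\hat\sigma(\xi))\hat\rho$ is supported at zero. The function $\hat\sigma$ is entire and bounded on $\mathbb R$, so $i\xi-\hat\sigma(\xi)$ has finitely many real zeros. Hence $\hat\rho$ has finite support, and $\rho$ is an exponential polynomial.

In that case $\psi(y)=y^NT(y)+O(|y|^{N-1})$, where $N\ge0$ is its degree and $T$ is a nonzero trigonometric sum. Such a sum does not tend to zero. So $\psi(y)=o(|y|)$ would force $N=0$. Then $\psi$ would be monotone and almost periodic, hence constant, contrary to (B2). This proves (i).

Parts (ii) and (iii) follow from the next two lemmas.

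**Lemma 1:** If $\rho$ has order $s$, then for every small $\lambda$ there are $P,Q\in\mathcal Q$ with

$$\|\Gamma_P-\Gamma_Q\|\le C\lambda^2,\qquad|\theta(P)-\theta(Q)|\ge c\lambda,\qquad\mathrm{TV}(P,Q)\le\lambda^{2-s}.$$

**Lemma 2:** For the two losses of Theorem 1(iii), $c\varepsilon\log(1/\varepsilon)\le\omega(\varepsilon)\le C\varepsilon\log(1/\varepsilon)$ for small $\varepsilon$.

**Proof of Lemma 1:** Write $\Delta^2_\lambda f(y)=f(y+\lambda)-2f(y)+f(y-\lambda)$. By Eq. (4), $0\le\Delta^2_\lambda\rho\le C\lambda^s$.

Let $Z$ have a smooth even density supported in $[-1,1]$, and set $\rho_\lambda(y)=\mathbb E\rho(y+\eta\lambda Z)$. Then $|\rho_\lambda-\rho|\le C(\eta\lambda)^s$. Fix $\eta\in(0,1)$ so small that the second inequality in Eq. (4) holds for $\rho_\lambda$ with half the constant.

Since $\Delta^3_\lambda f(y)=\Delta^2_\lambda f(y+\lambda)-\Delta^2_\lambda f(y)$, the mean value theorem gives bounded points $y_\lambda$ with

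$$c\lambda^{s-1}\le|\Delta^2_\lambda\rho_\lambda'(y_\lambda)|\le C\lambda^{s-1}.$$

Moreover, $\rho_\lambda''$ is the convolution of the measure $d\psi$ with the density of $\eta\lambda Z$. Hence $0\le\rho_\lambda''\le C\lambda^{s-2}$.

Let $S$ be the law of $y_\lambda+\eta\lambda Z$, and let $S^*$ be the average of its translates by $\pm\lambda$. For $\mu=c_0\lambda^{2-s}$, put

$$P=(1-\mu)\mathcal N_z+\mu S,\qquad Q=(1-\mu)\mathcal N_z+\mu S^*.$$

As $\Gamma_S'(0)$ is bounded, we can choose $z=O(\mu)$ so that $\Gamma_P'(0)=0$. The components $\mu S$ and $\mu S^*$ contribute at most $Cc_0$ to the curvature and the second moment. So both laws satisfy Eq. (3) for a small fixed $c_0\le1$. Finally,

$$\Gamma_Q(t)-\Gamma_P(t)=\tfrac\mu2\,\Delta^2_\lambda\rho_\lambda(y_\lambda-t).$$

This is $O(\lambda^2)$ uniformly in $t$, and $|\Gamma_Q'(0)|\asymp\lambda$. Thus $P,Q\in\mathcal Q$, and Eq. (5) gives the separation. The total variation distance is at most $\mu$. ∎

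**Proof of Lemma 2:** Both scores extend to bounded holomorphic functions on $|\operatorname{Im}y|\le1/2$. Let $G=\Gamma_P-\Gamma_Q$, with $\|G\|\le\varepsilon\le1$. Then $G$ is holomorphic and bounded by $C$ on a fixed complex neighborhood of $I$. Its Chebyshev expansion $p_N$ of degree $N$ therefore satisfies $\|G-p_N\|+\|G'-p_N'\|\le Ce^{-cN}$ [Trefethen (2013), Chapter 8].

Bernstein's inequality gives $|p_N'|\le CN\|p_N\|$ on $[-1,1]$. So $|G'|\le CN(\varepsilon+e^{-cN})$ there. Taking $N=\lceil C\log(1/\varepsilon)\rceil$ and using Eq. (5) proves the upper bound.

For the lower bound, let $F$ be the Fourier transform of $\rho''$. It equals $\pi\xi/\sinh(\pi\xi/2)$ for the first loss and $2|\xi|\mathsf K_1(|\xi|)$ for the second, where $\mathsf K_1$ is the modified Bessel function. In both cases $F(\xi)\ge e^{-C|\xi|}$ for $|\xi|\ge1$.

Let $\chi$ be the probability density proportional to $(\sin(y/4)/y)^4$. Its Fourier transform is nonnegative and supported in $[-1,1]$. For $N\ge2$ and $g(y)=\chi(y)\sin Ny$,

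$$\Gamma_g(t)=-\frac1{2\pi}\int F(\xi)\,\xi^{-2}\,\hat\chi(\xi-N)\sin(\xi t)\,d\xi.$$

Indeed, both sides are odd and have the same second derivative, and their first derivatives vanish at infinity. With $\varepsilon_N=(2\pi)^{-1}\int F(\xi)\xi^{-2}\hat\chi(\xi-N)\,d\xi$, we obtain

$$\|\Gamma_g\|\le\varepsilon_N,\qquad|\Gamma_g'(0)|\ge(N-1)\varepsilon_N,\qquad\varepsilon_N\ge e^{-CN}.$$

Fix a small $\mu>0$, and take $N=\lfloor c\log(1/\varepsilon)\rfloor$ with $c$ small enough that $\varepsilon\le\mu\varepsilon_N$. Put

$$P=(1-\mu)\mathcal N_0+\mu\chi(y)dy,\qquad Q=P+(\varepsilon/\varepsilon_N)g(y)dy.$$

Both laws lie between $(1-\mu)\mathcal N_0$ and $(1-\mu)\mathcal N_0+2\mu\chi(y)dy$, so they belong to $\mathcal Q$. We have $\theta(P)=0$, $\|\Gamma_P-\Gamma_Q\|\le\varepsilon$ and $|\Gamma_Q'(0)|\ge(N-1)\varepsilon$. Eq. (5) completes the proof. ∎

**Proof of Theorem 2**

Let $\bar Q_k=\sum_{i\le k}W_{ik}Q_{X_{(i)}}\in\mathcal Q$ and $\bar\theta_k=\theta(\bar Q_k)$. Define

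$$\hat S_k(t)=-\sum_{i\le k}W_{ik}\psi(Y_{(i)}-t).$$

This is a subgradient of $\hat\Gamma_k$, so its sign determines on which side of $t$ the estimator lies. We control it with Lemma 3 below.

*Upper bound.* Put $h=\phi^{-1}(2k_2/n)$. Chebyshev's inequality gives $\mathbb P(h_{k_2}>h)\le2/k_2$. On $\{h_{k_2}\le h\}$, (B4) gives $|\bar\theta_k-\theta_x|\le\omega(h^b)$ for every $k\le k_2$. For $2\omega(h^b)\le z\le1$, it follows that $\pm\Gamma'_{\bar Q_k}(\theta_x\pm z)\ge az/2$. By Lemma 3,

$$\mathbb P\Big(\max_{k_1\le k\le k_2}|\hat\theta_k-\theta_x|>z,\ h_{k_2}\le h\Big)\le\frac C{k_1z^2}.$$

Integrating the minimum of this bound and one over $z$ proves the claim.

*Lower bound.* Given the covariates, $\hat\theta_{k_1}$ uses only $k_1$ responses. Testing the constant models $\mathcal N_0$ and $\mathcal N_{c/\sqrt{k_1}}$ with these responses gives $E_n\ge ck_1^{-1/2}$.

Next, for $h>0$ and $P,Q\in\mathcal Q$ with $\|\Gamma_P-\Gamma_Q\|\le h^b$, consider

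$$Q_u=(1-w(u))P+w(u)Q,\qquad w(u)=1\wedge(d(x,u)/h)^b.\tag{7}$$

Since $b\le1$, this model belongs to $\mathcal P$. It has $\theta_x=\theta(P)$, and $Q_u=Q$ when $d(x,u)\ge h$.

Take $h=\phi^{-1}(k_2/(4n))$ and $|\theta(P)-\theta(Q)|\ge\omega(h^b)/2$. By Markov's inequality, with probability at least $1/2$, at most $k_2/2$ covariates lie within distance $h$ of $x$. On that event, $\bar Q_{k_2}$ is a mixture of $P$ and $Q$ that gives weight at least $c$ to $Q$. Eq. (6) then yields $|\bar\theta_{k_2}-\theta_x|\ge c\,\omega(h^b)$.

Lemma 3, applied at $\bar\theta_{k_2}\pm z$ with $k_2$ in place of $k_1$, gives $\mathbb E[1\wedge|\hat\theta_{k_2}-\bar\theta_{k_2}|]\le Ck_2^{-1/2}$. Hence $E_n\ge c\,\omega(h^b)-Ck_1^{-1/2}$. A convex combination of the two lower bounds finishes the proof.

**Lemma 3:** For any $t\in I$ that depends only on the covariates, and any $z>0$,

$$\mathbb P\Big(\max_{k\ge k_1}|\hat S_k(t)-\Gamma'_{\bar Q_k}(t)|\ge z\ \Big|\ X_1,\dots,X_n\Big)\le\frac C{k_1z^2}.$$

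**Proof of Lemma 3:** Conditionally, the variables $\psi(Y_{(i)}-t)$ are independent, with variances at most $A$. Let $M_l$ be their centered partial sums. Summation by parts and (B3) bound the $k$th deviation by $Ck^{-1}\max_{l\le k}|M_l|$. On the block $2^jk_1\le k<2^{j+1}k_1$, Kolmogorov's inequality gives a probability of at most $C/(2^jk_1z^2)$. Sum over $j\ge0$. ∎

**Proof of Theorem 3**

Write $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, so that $H^2\le\mathrm{TV}\le1$. Suppose that two models in $\mathcal P$ satisfy $\mathbb EH^2(Q_X,Q_X^*)\le1/n$, with $n\ge2$. The affinity of the two samples is at least $(1-1/n)^n\ge1/4$. Le Cam's two-point bound [Tsybakov (2009), Chapter 2] gives

$$R_n\ge|\theta(Q_x)-\theta(Q_x^*)|/64.\tag{8}$$

Apply this to the model (7) and the constant model $Q$. By convexity of $H^2$, for $P,Q\in\mathcal Q$,

$$\|\Gamma_P-\Gamma_Q\|\le h^b\ \text{ and }\ n\phi(h)H^2(P,Q)\le1\quad\Longrightarrow\quad R_n\ge|\theta(P)-\theta(Q)|/64.\tag{9}$$

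Taking $h=\delta_n$ yields $R_n\ge\omega(\delta_n^b)/64$.

For the stated $k$, we have $2k/n\le\phi(C_0\delta_n)\to0$. Theorem 2 bounds the risk by $C\{\omega(C_0^b\delta_n^b)+\delta_n^b\}$. By Eq. (6) and Theorem 1(i), this is $O(\omega(\delta_n^b))$. The last assertion also follows from Theorem 1(i). ∎

**Proof of Theorem 4**

Put $q=D/b$.

*Lower bounds.* In Eq. (9), take $P=\mathcal N_0$, $Q=\mathcal N_{ch^b}$ and $h=c'n^{-1/(2b+D)}$. Since $H^2(P,Q)\le Ch^{2b}$, we get $R_n\ge cn^{-1/(2+q)}$ for every loss.

For a loss of order $s$, take instead the pair of Lemma 1 and $h^b=C\lambda^2$. Then $n\phi(h)H^2(P,Q)\le Cn\lambda^{2q+2-s}$. Choosing $\lambda=cn^{-1/(2q+2-s)}$ gives $R_n\ge cn^{-1/(2q+2-s)}$.

For the quantile loss with $q=1$, we superpose all scales. Let $G$ be smooth and supported in $[-1,1]$, with $|G|\le1$ and $G'(0)=1$. For a small constant $c$ and a large constant $M$, set

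$$\tau=c(n\log n)^{-1/3},\qquad\ell(u)=1\wedge\max\{d(x,u)^b/\tau,\ M\tau\},\qquad G_u(t)=\tau\int_{\ell(u)}^1G(t/\lambda)\,d\lambda.$$

Let $Q_u=\mathcal N_0+\frac12G_u''(y)dy$. Integration by parts gives $\Gamma_u=\Gamma_{\mathcal N_0}+G_u$. We have $|G_u''|\le C/M$ and $\|G_u-G_v\|\le d(u,v)^b$, so this model belongs to $\mathcal P$.

Minkowski's inequality gives $\int(G_u'')^2\le C\tau^2\ell(u)^{-1}\mathbb 1\{\ell(u)<1\}$. The variable $V=d(x,X)^b$ satisfies $\mathbb P(V\le v)\le Cv$. Hence

$$\mathbb EH^2(Q_X,\mathcal N_0)\le C\tau^3\,\mathbb E\frac{\mathbb 1\{V<\tau\}}{V\vee M\tau^2}\le C\tau^3\log(1/\tau)\le1/n.$$

Since $G_x'(0)=\tau\log(1/(M\tau))$, Eqs. (5) and (8) give $R_n\ge c\{(\log n)^2/n\}^{1/3}$.

*The multilevel estimator.* Let $\lambda_j=2^{-j}$, and let $\partial_j$ be a difference formula for the first derivative, with step $\lambda_j$. In case (i), use

$$\partial_jG(t)=\frac{G(t+\lambda_j)-G(t-\lambda_j)}{2\lambda_j}.$$

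In case (ii), fix an integer $N>q$. Use $\partial_jG(t)=\lambda_j^{-1}\sum_lc_lG(t+\lambda_jv_l)$, with fixed nodes $|v_l|\le1$ and coefficients making the formula exact for polynomials of degree at most $N$.

Put $T_0=\partial_0$ and $T_j=\partial_j-\partial_{j-1}$ for $j\ge1$. Let $\tilde\Gamma_m$ be the criterion (1) with $m$ neighbors and equal weights. Given numbers of neighbors $m_0,\dots,m_J$, define

$$\tilde S(t)=\sum_{j=0}^JT_j\tilde\Gamma_{m_j}(t),\qquad\tilde\theta=-1+\operatorname{Leb}\{t\in[-1,1]:\tilde S(t)<0\}.\tag{10}$$

Fine differences amplify the bias but have small variance, so they are given few neighbors. Lemma 4 below bounds the risk.

*Upper bound in (i).* Let $r$ be the claimed upper rate. Choose $J$ with $\lambda_J\asymp r$, and put $m_j=\lceil n(\beta_j\lambda_j)^q\rceil$, where $\gamma=|s-q|/(2q)$ and

$$\beta_j=\begin{cases}r\lambda_j^\gamma,&q<s,\\ r/\log n,&q=s,\\ r(\lambda_J/\lambda_j)^\gamma,&q>s.\end{cases}$$

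The smallest value of $n(\beta_j\lambda_j)^q$ occurs at $j=J$. Its order in the three cases is $r^{(s+q)/2-2}$, $r^{s-2}\log n$ and $r^{s-2}$. Each is bounded below, so rounding changes only constants. Also $m_j\le n$. Lemma 4 gives

$$\mathbb E|\tilde\theta-\theta_x|\le C\Big\{r+\sum_j\beta_j+\Big(\frac1n\sum_j\lambda_j^{s-q}\beta_j^{-q}\Big)^{1/2}\Big\}.$$

In each case $\sum_j\beta_j\asymp r$. The expression under the square root has order $r^{-q}/n$, $(\log n)^{1+s}r^{-s}/n$ and $r^{s-2q}/n$, respectively. Each of these equals $r^2$.

*Upper bound in (ii).* Take $r=n^{-1/(2+q)}$, $\lambda_J^N\asymp r$ and $m_j=\lceil r^{-2}\lambda_j^{2q}\rceil$. Since $N>q$, rounding again changes only constants. The $j$th summand in Lemma 4(ii) is at most $Cr(\lambda_j+\lambda_j^{N-q})$, so the risk is $O(r)$.

*Part (iii).* By Theorem 2 and Eq. (6), the worst-case error of $\hat\theta_k$ is of order $\omega((k/n)^{1/q})+k^{-1/2}$ for $k\le n/4$. It is bounded below by a constant for larger $k$. Insert Theorem 1(ii) or (iii) and minimize over $k$. Comparison with (i) and (ii) gives the last assertion.

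**Lemma 4:** Uniformly over $\mathcal P$, the risk $\mathbb E|\tilde\theta-\theta_x|$ is at most a constant times

$$\text{(i)}\quad\lambda_J+\sum_{j=0}^J\frac{(m_j/n)^{1/q}}{\lambda_j}+\Big(\sum_{j=0}^J\frac{\lambda_j^s}{m_j}\Big)^{1/2},\qquad\qquad\text{(ii)}\quad\lambda_J^N+\sum_{j=0}^J\Big\{\frac{(m_j/n)^{1/q}}{\lambda_j}+\frac{\lambda_j^N}{\sqrt{m_j}}\Big\},$$

in the corresponding cases of Theorem 4.

**Proof of Lemma 4:** Fix $|t|\le1$, and put $g_j(y)=T_j[\rho(y-\cdot)](t)$. Telescoping gives

$$\tilde S(t)-\Gamma_x'(t)=\{\partial_J\Gamma_x(t)-\Gamma_x'(t)\}+\sum_j\frac1{m_j}\sum_{i\le m_j}T_j(\Gamma_{X_{(i)}}-\Gamma_x)(t)+\sum_jU_j,$$

where $U_j$ is the average of $g_j(Y_{(i)})$ over $i\le m_j$, centered conditionally on the covariates. The first term is $O(\lambda_J)$ in case (i), by Eq. (3). It is $O(\lambda_J^N)$ in case (ii), by Taylor's formula.

The operator $T_j$ annihilates constants, and $|\Gamma_u'|\le3A$ on $I$. Together with (B4), this gives

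$$|T_j(\Gamma_u-\Gamma_x)(t)|\le C(1\wedge d(x,u))^b/\lambda_j.$$

Now $(1\wedge h_m)^D\le C\phi(h_m)$, and $\phi(h_m)$ has the beta law with parameters $m$ and $n+1-m$. Thus the $j$th bias term has $L^2$ norm at most $C(m_j/n)^{1/q}/\lambda_j$.

The function $g_0$ is a fixed linear combination of averages of $\psi(y-t')$ over $t'\in I$. So $\mathbb EU_0^2\le C/m_0$. In case (ii), Taylor's formula gives $|g_j|\le C\lambda_j^N$ for $j\ge1$, which bounds the remaining $U_j$.

In case (i), for $j\ge1$, the function $g_j$ is a difference of two averages of $\psi$ over nested intervals. By monotonicity,

$$|g_j(y)|\le\psi(y-t+2\lambda_j)-\psi(y-t-2\lambda_j).$$

Eq. (4) bounds the right side by $C\lambda_j^{s-1}$. Its integral under any $Q\in\mathcal Q$ is

$$\Gamma_Q'(t+2\lambda_j)-\Gamma_Q'(t-2\lambda_j)\le4A\lambda_j.$$

For $1\le j\le l$, we therefore have $|\operatorname{Cov}_Q(g_j,g_l)|\le C\lambda_j^{s-1}\lambda_l$. It follows that $|\mathbb EU_jU_l|\le C2^{j-l}\lambda_j^s/m_j$, and summation gives $\mathbb E(\sum_jU_j)^2\le C\sum_j\lambda_j^s/m_j$.

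We have shown that $\mathbb E(\tilde S(t)-\Gamma_x'(t))^2\le e^2$ for all $|t|\le1$, where $e$ is a constant times the bound in the lemma. The error $|\tilde\theta-\theta_x|$ is at most the measure of the set where $\tilde S$ and $\Gamma_x'$ differ in sign. On that set, $|\tilde S(t)-\Gamma_x'(t)|\ge a|t-\theta_x|$. Consequently,

$$\mathbb E|\tilde\theta-\theta_x|\le\int_{\mathbb R}\min\Big\{1,\frac{e^2}{a^2v^2}\Big\}dv=\frac{4e}a.\qquad∎$$

### 2.1 An explicit example

The least favorable models above depend on $n$. We now show that no exponent above $b/2$ holds in Eq. (2) even for a fixed distribution.

Let $X$ be uniform on $[-1,1]$ and $x=0$, so that $\phi(h)=h$ for $h\le1$. Take $\rho(y)=|y|^p$ with $1<p<2$, and fix $\nu\in(2-p,1]$. Put $f(y)=\frac\nu2|y|^{\nu-1}\mathbb 1\{|y|\le1\}$.

Choose an odd function $g$ supported in $[-1,1]$, with $|g|\le1$, $\int ygf=0$ and $\int\psi gf>0$. This is possible because $y$ and $\psi(y)$ are linearly independent on $(0,1)$. Let $Y$ given $X=u$ have density

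$$f_u(y)=f(y)\{1+g(y/\lambda_u)\},\qquad\lambda_u=|u|^{b/(p+\nu)},\qquad f_0=f.$$

**Proposition:** This model satisfies conditions (A1)–(A3) of Bachir et al., with $\theta_0=0$ and $\Gamma_0''(0)>0$. Let $K$ satisfy (B3), or let $K=\mathbb 1_{[0,1/2]}$ as in their (A4). Put $\kappa=1-1/(p+\nu)$. If $k/n\to0$ and $\sqrt k\,(k/n)^{b\kappa}\to\infty$, then for some $c>0$,

$$\mathbb P\big(\hat\theta_k-\theta_0\ge c(k/n)^{b\kappa}\big)\to1.$$

**Proof:** By homogeneity, $\Gamma_u(t)-\Gamma_0(t)=\lambda_u^{p+\nu}G(t/\lambda_u)$, where $G=\Gamma_{gf}$. Since $\int gf=\int ygf=0$, Taylor's formula shows that $G(z)$ and $zG'(z)$ are $O(|z|^{p-2})$ at infinity. Both are therefore bounded.

The derivative of $\Gamma_u(t)$ with respect to $|u|^b$ is $G(z)-zG'(z)/(p+\nu)$ at $z=t/\lambda_u$. Hence $|\Gamma_u(t)-\Gamma_v(t)|\le C|u-v|^b$. Moreover,

$$\Gamma_u''(t)=p(p-1)\int|y-t|^{p-2}f_u(y)\,dy.$$

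This is positive, continuous and uniformly bounded on $I$. The last two properties follow from Hölder's inequality, because $f_u\le2f$ and $(2-p)+(1-\nu)<1$. The loss is strictly convex and differentiable, $Y$ is bounded, and $f$ is even. This proves the first assertion.

Next, $\Gamma_u'(0)=-|u|^{b\kappa}\int\psi gf$. With probability tending to one, $h_k\ge k/(2n)$ and at least $k/10$ covariates satisfy $k/(8n)<|X_i|\le k/(4n)$. For either kernel, these points then carry total weight at least $c$, and all weights are at most $C/k$. Thus $\Gamma'_{\bar Q_k}(0)\le-c(k/n)^{b\kappa}$.

By the curvature bound, $\Gamma'_{\bar Q_k}(t)\le-\frac c2(k/n)^{b\kappa}$ at $t=c'(k/n)^{b\kappa}$, for a small $c'$. The conditional variance of $\hat S_k(t)$ is $O(1/k)$, so $\hat S_k(t)<0$ with probability tending to one. ∎

Given $\beta>b/2$, choose $\nu$ close to $2-p$, so that $b\kappa<\beta$. Take $K=\mathbb 1_{[0,1/2]}$ and $k_1=k_2=\lceil n^\zeta\rceil$, with $\zeta<1$ close to one. Conditions (A4)–(A6) of Bachir et al. then hold, and both terms of Eq. (2) are $o((k/n)^{b\kappa})$. So Eq. (2) fails, even in probability. The value $\beta=b$ already fails for $\nu=1$, where all the conditional densities are bounded.

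### 2.2 Application to the usual losses

Let $X$ be Brownian motion on $[0,1]$, with the supremum or $L^2$ distance, and let $x$ lie in its Cameron–Martin space. Then $-\log\phi(h)\asymp h^{-2}$ [Li and Shao (2001)]. Theorem 3 applies with $\delta_n\asymp(\log n)^{-1/2}$. Tab. 1 collects the resulting rates and those of Theorem 4.

**Table 1:** Worst-case rates under (B1)–(B4)

| Loss | Brownian curves: minimax and best kNN | $\phi(h)\asymp h^D$: best kNN | $\phi(h)\asymp h^D$: minimax |
|---|---|---|---|
| Squared | $(\log n)^{-b/2}$ | $n^{-b/(2b+D)}$ | $n^{-b/(2b+D)}$ |
| Log-cosh, pseudo-Huber | $(\log n)^{-b/2}\log\log n$ | $n^{-b/(2b+D)}(\log n)^{D/(2b+D)}$ | $n^{-b/(2b+D)}$ |
| Quantile ($s=1$), $L^p$ ($s=p$), Huber and expectile ($s=2$) | $(\log n)^{-b/4}$ | $n^{-b/(2b+2D)}$ | $n^{-b/\max\{2b+D,\,2D+(2-s)b\}}$ for $D\ne sb$ |

## 3 Conclusion

A Hölder condition on the conditional risk gives the usual bias only for exponential polynomial losses, and none of these has a bounded score. For Brownian curves, the resulting deterioration affects every estimator. In finite dimension, for the usual robust losses, part or all of it comes from using a single number of neighbors. The estimator (10) removes that part.

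Our results concern one point and independent data, and the upper bounds are in expectation. The estimator (10) is tuned with knowledge of $b$ and $D$. The lower bounds on $R_n$ cover all estimators. The stronger kNN bounds cover deterministic $k$ and the maximum over a range of $k$, but not every data-driven rule. Adaptation to $b$ and $D$ remains open, as does the exact logarithmic factor at $D=sb$ for losses other than the quantile loss.
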